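\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fill Lower Bounds for Approximate and Parallel\\ Minimum Degree Orderings of the Square Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast variants of the minimum degree algorithm accept any pivot whose degree is within a factor $1+\epsilon$ of the minimum, or select many pivots at once by a local rule. We prove lower bounds for both relaxations on the five-point grid with $n$ vertices, where nested dissection has $O(n\log n)$ fill.

For every fixed $\epsilon>1/11$, we construct a $(1+\epsilon)$-approximate greedy minimum degree ordering of the grid with $\Omega(n^2)$ fill. A ten percent tolerance in the degrees therefore permits a dense Cholesky factor in two dimensions.

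That ordering is chosen adversarially, but our second bound holds with high probability. It applies to every randomized rule that has no access to coordinates and, in each round, inspects and merges only constant-radius neighborhoods of the component graph. If such a rule eliminates all but $n^{1-\Omega(1)}$ vertices in $O(\log n)$ rounds, then every completion of its ordering has $n^{1+\Omega(1)}$ fill, whatever score it uses to rank pivots.
\end{abstract}

\section{Introduction}

The cost of sparse Cholesky factorization depends on the order in which variables are eliminated. Nested dissection builds this order from the top down using separators, and achieves $O(n\log n)$ fill on the square grid with $n$ vertices~\cite{Geo73}. The minimum degree algorithm builds it from the bottom up by always pivoting a vertex with the fewest neighbors~\cite{GL89}. Little has been proved about the fill of bottom-up orderings, even on the grid. The strongest published lower bound we know is due to Berman and Schnitger~\cite{BS90}, who showed that adversarial tie-breaking on the torus gives fill of order $n^{\log_3 4}\approx n^{1.26}$.

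Recent algorithms gain speed by relaxing the greedy rule. Fahrbach, Miller, Peng, Sawlani, Wang, and Xu~\cite{FMP18} compute in nearly-linear time an ordering in which each pivot has degree at most $1+\epsilon$ times the current minimum. They leave open how such orderings compare with exact ones. Chang, Bulu\c{c}, and Demmel~\cite{CBD25} combine a multiplicative tolerance with parallel rounds, in which pivots are chosen by comparing random numbers locally. We ask how much fill these two relaxations can cause on the grid.

\paragraph{Main Results.}
Throughout, $G$ is the $k\times k$ five-point grid and $n=k^2$. We first show that approximate greediness can be as bad as having no guarantee.

\begin{theorem}\label{thm:dense}
For every fixed $\epsilon>1/11$, the grid $G$ has a $(1+\epsilon)$-approximate greedy minimum degree ordering in which some pivot has degree $\Omega(n)$. This ordering has $\Omega(n^2)$ fill, and standard Cholesky factorization with it takes $\Omega(n^3)$ operations.
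\end{theorem}

Both exponents are the largest possible. For comparison, numbering the grid row by row gives $O(n^{3/2})$ fill.

Our second result concerns typical behavior. An \emph{$h$-local rule} (Definition~\ref{def:local}) works in rounds on the graph obtained by contracting connected sets of eliminated vertices. In one round it looks and merges within distance $h$ in this graph. It may use random labels and unlimited computation, but it is not told the coordinates of the vertices.

\begin{theorem}\label{thm:local}
Fix $h\ge1$ and $0<\gamma\le1/2$. There is a $c>0$ such that the following holds for all large $n$, all $1\le\rho\le(\log n)^{1/9}$, and every $h$-local rule run on $G$. With probability at least $1-\exp(-n^{\gamma/5})$, either
\begin{itemize}
\item more than $n^{1-\gamma}$ vertices remain after $\lfloor\rho\log n\rfloor$ rounds, or
\item every completion of the ordering produced in these rounds has fill at least $n^{1+c/\rho^8}$.
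\end{itemize}
This remains true if all vertices receive a common advice string of at most $n^{\gamma/5}$ bits, chosen with knowledge of the random labels.
\end{theorem}

Thus a local rule that finishes in $O(\log n)$ rounds is polynomially worse than nested dissection. To reach $n\operatorname{polylog} n$ fill, it needs $\Omega(\log^{10/9}n)$ rounds. To our knowledge, this is the first polynomial lower bound on the overhead of a class of randomized bottom-up orderings of the grid.

\paragraph{Techniques.}
For Theorem~\ref{thm:dense} we grow long, thin components along the arms of a spiral. Neighboring arms double their component lengths at alternating times, which keeps the walls between them expensive to eliminate. For Theorem~\ref{thm:local} we show that a fast local rule creates, at many scales, components about as large as the distance over which it can coordinate. These components obstruct straight separators, and a theorem of Jones~\cite{Jon90} converts the obstructions into a polynomial increase in separator length.

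\paragraph{Organization.}
Section~\ref{sec:prelim} gives definitions and related work. Section~\ref{sec:overview} outlines both arguments and says what they leave open. We prove Theorem~\ref{thm:dense} in Section~\ref{sec:dense} and Theorem~\ref{thm:local} in Section~\ref{sec:local}. A standard percolation estimate is deferred to Appendix~\ref{sec:peierls}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Components and Fill}

At any time each vertex is \emph{eliminated} or \emph{remaining}. A \emph{component} is a connected component of the subgraph induced by the eliminated vertices. Contracting every component gives the \emph{component graph}, whose \emph{nodes} are the components and the remaining vertices.

Two remaining vertices are \emph{fill neighbors} if they are adjacent to each other or to a common component. The \emph{degree} of a remaining vertex is its number of fill neighbors. The \emph{filled graph} of an ordering joins all pairs that are ever fill neighbors, and the \emph{fill} is its number of edges. This count includes the $O(n)$ original edges.

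Pivoting $v$ merges $v$ with at most four components. The neighbors of the new component are the former fill neighbors of $v$, and no other vertex changes degree. This set of neighbors stays fixed until the component is merged again.

A \emph{king path} is a sequence of distinct grid vertices in which consecutive vertices are horizontal, vertical, or diagonal neighbors. We use the following standard consequence of chordality.

\begin{lemma}\label{lem:clique}
For every ordering of $G$ and every square subgrid $Z$, some king path in $Z$ joins two opposite sides of $Z$ and is a clique in the filled graph.
\end{lemma}

\begin{proof}
A \emph{cross} is the union of a left-right path and a top-bottom path in $Z$. Crosses are connected and pairwise intersect. The filled graph is chordal~\cite{RTL76}, so it is the intersection graph of subtrees of a tree~\cite{Gav74}. Each cross corresponds to a subtree, and pairwise intersecting subtrees have a common node. Hence some clique meets every cross. It then meets every left-right path or every top-bottom path. By planar duality~\cite{Kes82}, a set meeting all paths between two opposite sides contains a king path between the other two.
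\end{proof}

\subsection{Relaxed Minimum Degree Orderings}

\begin{definition}[\cite{FMP18}]\label{def:approx}
An ordering is a \emph{$(1+\epsilon)$-approximate greedy minimum degree ordering} if each pivot, when it is eliminated, has degree at most $1+\epsilon$ times the smallest degree of a remaining vertex.
\end{definition}

\begin{definition}\label{def:local}
An \emph{$h$-local rule} acts on a finite or infinite grid. Each vertex $v$ starts with an independent uniform label $\omega_v\in[0,1]$. Round $j$ has two steps.
\begin{enumerate}
\item Each node computes a new label, and each remaining vertex decides whether to be a pivot. Both are measurable functions of $n$, $j$, and the isomorphism type of the node's rooted, labeled ball of radius $h$ in the component graph. Labels may hold arbitrary information.
\item The pivots are eliminated in any order. Each new component is labeled by the multiset of labels of the nodes merged into it.
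\end{enumerate}
We require that any two nodes merged in a round were within distance $h$ at its start. A rule \emph{with advice} is a family of such rules indexed by bit strings.
\end{definition}

Degrees, external degrees, deficiencies, and classes of indistinguishable vertices can all be read from balls of constant radius. The merging requirement holds with $h=4$ whenever pivots that are fill neighbors have the same closed fill neighborhood. The definition therefore covers multiple elimination with any of these scores and random local conflict resolution. Advice lets a rule also use global quantities, such as the minimum degree in every round.

\subsection{Related Works}

\paragraph{Computing Minimum Degree Orderings.}
Exact orderings can be computed in $O(n|E|)$ time, which is conditionally optimal~\cite{CFF21}, and in linear space~\cite{SKF26}. Practical codes use multiple elimination and external degrees~\cite{Liu85}, or upper bounds on degrees~\cite{ADD96}. None of these works bounds the fill of the output. Apart from a cap on the number of candidates per thread, the pivot selection in~\cite{CBD25} compares random numbers locally and degrees with one global threshold. It motivated Definition~\ref{def:local}.

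\paragraph{Lower Bounds on Fill.}
Berman and Schnitger~\cite{BS90} break ties so that components merge according to a prescribed hierarchy of tilings. We follow this approach with a different hierarchy. Their bound holds for the exact rule. Ours needs a tolerance, but it is quadratic and holds on the grid with its boundary.

\paragraph{Roughness of Curves.}
Aizenman and Burchard~\cite{AB99} showed that random curves with few straight runs have dimension greater than one. Bishop and Jones~\cite{BJ97} reached the same conclusion for connected sets that are nowhere flat, by iterating Jones's theorem. Section~\ref{sec:length} uses their iteration. What is new here is the proof that local elimination destroys straight runs.

\section{Overview}\label{sec:overview}

\subsection{Growing Components Out of Phase}

Divide the grid into strips of width two, and divide each strip into eliminated \emph{bricks}. A brick of length $a$ has about $4a$ neighbors. Joining two such bricks end to end takes one pivot of degree about $8a$, and it leaves the walls between strips untouched. If all pivots are of this kind, then a constant fraction of the vertices remain while the degrees grow.

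The difficulty is that wall vertices may be cheaper. A wall vertex between bricks of lengths $a\le b$ can have degree as low as about $2a+4b$. For equal lengths this is $6a$, well below $8a$. We therefore let the lengths in neighboring strips run through
\[
(2,3),\ (4,3),\ (4,6),\ (8,6),\ \dots
\]
In state $(2,3)$, joints and walls both cost $16$. In state $(4,3)$, joints cost $24$ and walls cost $22$. The ratio $24/22$ accounts for the constant $1/11$.

Rows have length only $\sqrt n$, so we wind the strips into a spiral with arms of length $\Omega(n)$. The greedy rule also forces pivots outside the spiral, and we must show that these do not spread far into it.

\subsection{Comparing Component Size with Dependence Range}

In one round, information crosses a bounded number of components. The range of dependence can therefore grow quickly only if there are components of size comparable to that range. If it grows polynomially within $O(\log n)$ rounds, this happens at a constant fraction of all scales.

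At such a scale, translation and rotation invariance imply that a large component lies across any given line with constant probability. These events are independent at distant points of the line, so almost no long straight corridor of remaining vertices survives. The clique from Lemma~\ref{lem:clique} is then rough at $\Omega(\log n)$ scales, and each scale lengthens it by a constant factor.

\subsection{Scope and Open Questions}

Theorem~\ref{thm:dense} shows that no nontrivial fill bound follows from Definition~\ref{def:approx} alone when $\epsilon>1/11$. It does not say that the algorithm of~\cite{FMP18} is likely to output our ordering. It concerns true degrees rather than external degrees, and its hidden constant is very small. Theorem~\ref{thm:local} is a tradeoff, and we do not bound the number of rounds used by any particular implementation.

We fall short of settling the exact sequential algorithm. We do not know whether it can have quadratic fill on the grid, or whether random tie-breaking gives it polynomial overhead.

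\section{Constructing Dense Approximate Orderings}\label{sec:dense}

In this section we prove Theorem~\ref{thm:dense}. Fix $\epsilon>1/11$, assume that $k$ is large, and set $R=\lfloor k/100\rfloor$ and $m=10^7$.

\subsection{Cells, Strips, and Bricks}

Center the grid at the origin and apply the map $(i,j)\mapsto((i+j)/2,(i-j)/2)$. The vertices become \emph{points} in $\mathbb Z^2$ and \emph{faces} in $\mathbb Z^2+(\frac12,\frac12)$, and each face is adjacent to its four corners. Distances in this section use the $\ell_\infty$ norm in the new coordinates. The grid contains every vertex of norm at most $k/5$.

The \emph{cell} $(x,y)$ is the closed square of side $2$ centered at $(2x,2y)$. Two cells \emph{touch} if they intersect. For $r\ge R$, \emph{ring} $r$ is the following sequence of $8r+2m$ cells:
\[
\begin{array}{ll}
(r,y)\ \text{ for } y=-r,\dots,r-1, &\quad\text{then } (x,r)\ \text{ for } x=r,\dots,-r+1,\\
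\text{then }(-r,y)\ \text{ for } y=r,\dots,-r-m+1, &\quad\text{then }(x,-r-m)\ \text{ for } x=-r,\dots,r+m-1.
\end{array}
\]
The rings tile the plane outside a central hole. Ring $r+1$ runs along the outside of ring $r$, and ring $r$ ends next to the start of ring $r+m$.

For $0\le i<m$, \emph{strip} $i$ is the concatenation of rings $R+i,R+i+m,\dots$. Its cells have \emph{positions} $0,1,2,\dots$. Even strips are \emph{black} and odd strips are \emph{white}. In rings below $5R$ we have the following properties.
\begin{enumerate}
\item[(S1)] Cells of one strip touch only if their positions differ by at most $2$. The bends of a strip are at least $R$ positions apart.
\item[(S2)] The only other strips touching strip $i$ are strip $i+1$ along its outer side and strip $i-1$ along its inner side, with indices modulo $m$.
\item[(S3)] Positions of touching cells differ by $O(R)$. For $i<m-1$, the cell at position $x$ of strip $i$ shares a side with a cell of strip $i+1$ at a position in $[x,x+\Delta]$, where $\Delta=32R/m+7$.
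\end{enumerate}
The first two can be read from the coordinates. For (S3), ring $R+i+mj$ starts at position $P_j+8ij$, where $P_j$ depends only on $j$, $P_{j+1}-P_j=O(R)$, and $j\le4R/m$. Touching cells have values of $j$ within $2$ of each other. Stepping outward from ring $r$ to ring $r+1$ increases the offset within the ring by $1$, $3$, $5$, or $7$.

A \emph{brick} of length $a$ is a union of $a$ consecutive cells of a strip. Its \emph{rim} is the set of $4a+4$ points on its boundary. A brick is \emph{intact} if its interior vertices are eliminated and its rim is remaining. Its interior is then a component whose neighbors are exactly the rim. The \emph{joint} of two consecutive bricks is the midpoint of their common side. Eliminating the joint of two intact bricks gives one intact brick.

\begin{lemma}\label{lem:degrees}
Suppose that every cell containing a remaining vertex $v$ belongs to an intact brick. Then one of the following holds.
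\begin{itemize}
\item The vertex $v$ is the joint of bricks of lengths $a$ and $b$, and has degree $4(a+b)+4$.
\item The vertex $v$ lies on a black brick and a white brick, of lengths $a\le b$ in some order, and has degree at least $2a+4b+6-2q$. Here $q\le1+a/R$ is the number of bends in the brick of length $a$. If $a=1$ and $b\le2$, the bound holds with $q=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (S1), consecutive bricks share exactly three rim points. Their joint is adjacent only to faces of these two bricks, so its degree is $(4a+4)+(4b+4)-3-1$.

Any other $v$ lies on two different strips by (S1), and these have opposite colors by (S2). The outer side of the shorter brick has $2(a+q)+1$ points and its inner side has no more. By (S2) the two rims share at most this many points, so the degree is at least $(4a+4)+(4b+4)-(2a+2q+1)-1$. Finally, one cell shares at most three points with a brick of length at most two.
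\end{proof}

\subsection{The Elimination Schedule}

We first describe an ideal schedule on the infinite grid. It consists of the stages below, with the last two repeated for $\lambda=1,2,4,\dots$.
\begin{center}
\begin{tabular}{lll}
Stage & Scheduled pivots & Degree $d$\\ \hline
1 & all faces & $4$\\
2 & all cell centers & $8$\\
3 & joints forming black bricks of length $2$ and white bricks of lengths $2,1,2,1,\dots$ & $12$\\
4 & joints forming white bricks of length $3$ & $16$\\
$(\lambda,\mathrm{black})$ & joints merging black bricks of length $2\lambda$ in pairs & $16\lambda+4$\\
$(\lambda,\mathrm{white})$ & joints merging white bricks of length $3\lambda$ in pairs & $24\lambda+4$
\end{tabular}
\end{center}

Black bricks of length $a$ start at the multiples of $a$. White bricks of length $3\lambda$ start at the positions $x$ satisfying
\[
x\equiv0\pmod 3\qquad\text{and}\qquad 3x\equiv1\pmod\lambda.
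\]
These sets of positions are nested as $\lambda$ doubles. The first brick of a white strip may be too short, but we never use it. If $x$ is a white starting position and $y$ is a multiple of $\lambda$, then $3(x-y)-1$ is a nonzero multiple of $\lambda$. Hence
\begin{equation}\label{eq:offset}
|x-y|\ge(\lambda-1)/3\ge\lambda/4\qquad\text{for }\lambda\ge4.
\end{equation}

\begin{lemma}\label{lem:schedule}
Consider a stage of degree $d$, after any subset of its pivots has been eliminated. Its remaining pivots have degree $d$, and all remaining vertices have degree at least $d/(1+\epsilon)$. From stage~3 on, this holds for any vertex that lies only on intact bricks of the scheduled lengths, whatever the state elsewhere.
\end{lemma}

\begin{proof}
In stage~1 a remaining face has degree $4$. A point with $j\ge1$ eliminated faces has $4-j$ faces and at least $j+2$ points as fill neighbors. In stage~2 a remaining center has degree $8$. Any remaining point has as a fill neighbor the first remaining point in each of the eight directions.

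For the other stages we use Lemma~\ref{lem:degrees}. The scheduled joints have degree $d$, and no joint has smaller degree. A vertex between strips has degree at least $12$ in stage~3 and at least $16$ in stage~4. In stage $(\lambda,\mathrm{black})$ we have $a\ge2\lambda$ and $b\ge3\lambda$, giving degree at least $(16-4/R)\lambda+4$. In stage $(\lambda,\mathrm{white})$ we have $a\ge3\lambda$ and $b\ge4\lambda$, giving degree at least $(22-6/R)\lambda+4$. Since $24/(1+\epsilon)<22$, both bounds are at least $d/(1+\epsilon)$ for large $R$.
\end{proof}

We follow the schedule only in a shrinking \emph{active zone}, as shown in Figure~\ref{fig:dense}. The stage degrees increase, so during a stage of degree $d$ every component has at most $d$ neighbors.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$\textsc{DenseOrdering}(G,\epsilon)$

\underline{Input}: grid $G$, tolerance $\epsilon>1/11$.

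\underline{Output}: a $(1+\epsilon)$-approximate greedy minimum degree ordering.
\begin{enumerate}
\item For each stage in turn, with degree $d$, until $d$ reaches a small constant times $n$:
\begin{enumerate}
\item While the minimum degree is less than $d/(1+\epsilon)$, eliminate a vertex of minimum degree. Call these the \emph{cleanup pivots} of the stage.
\item Shrink the active zone as in Lemma~\ref{lem:early} or Lemma~\ref{lem:late}.
\item Eliminate the scheduled pivots in the active zone.
\end{enumerate}
\item Eliminate all other vertices by the exact minimum degree rule.
\end{enumerate}
\end{minipage}}
\caption{Construction of an ordering with quadratic fill.}\label{fig:dense}
\end{figure}

\subsection{Containing the Cleanup Pivots}

Call a vertex \emph{weak} if its degree at the start of the current stage is less than $d/(1+\epsilon)$. A cleanup pivot that is not weak has had its degree changed, so it is adjacent to a component containing an earlier cleanup pivot. By induction,
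\begin{equation}\label{eq:weak}
\text{every component containing a cleanup pivot of the stage contains a weak vertex.}
\end{equation}

A stage is \emph{early} if it is one of the first four or has $\lambda\le R/10^4$, and \emph{late} otherwise. In early stages the active zone is an annulus
\[
Z(\tau)=\{v:3R+\tau\le\|v\|\le9R-\tau\},\qquad\tau\ge0.
\]

\begin{lemma}\label{lem:early}
Suppose that the eliminated set agrees with the schedule on $Z(\tau)$ before an early stage of degree $d$. The stage can be performed in accordance with Definition~\ref{def:approx} so that they agree on $Z(\tau+7d)$ afterward.
\end{lemma}

\begin{proof}
We first show by induction that each component meets at most $d$ rows and $d$ columns of the original grid. A newly merged component meets at most $2d+1<k$ of each, so it contains no full row or column. Every row or column that it meets then contains one of its at most $d$ neighbors. Thus components have diameter less than $d$, and the fill neighbors of a vertex are determined by the state within distance $2d$.

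By Lemma~\ref{lem:schedule}, there is no weak vertex in $Z(\tau+2d)$. By~\eqref{eq:weak}, there is no cleanup pivot in $Z(\tau+3d)$. After the cleanup all degrees are at least $d/(1+\epsilon)$.

Now eliminate the scheduled pivots in $Z(\tau+7d)$ one at a time. These pivots and their fill neighbors lie in $Z(\tau+5d)$, where Lemma~\ref{lem:schedule} continues to apply. Each pivot therefore has degree $d$, and all degrees stay at least $d/(1+\epsilon)$.
\end{proof}

The degrees of the early stages sum to at most $80R/10^4+O(\log k)$, so after them the schedule is followed on $Z(R/2)$. Let $I_0$ be the interval of positions that lie in rings $2R,\dots,4R$ in every strip. Each strip has $2R/m-O(1)$ such rings, each of length at least $16R$. Hence $|I_0|\ge R^2/m$, and all bricks meeting $I_0$ are intact.

In late stages the diameter bound is too weak, and we count bricks instead. The active zone is now an interval $I\subseteq I_0$ of positions. The scheduled bricks that meet $I$ at the start of the stage are called \emph{active}, and we maintain that they are intact at that time. A component \emph{owns} an active brick if it contains its interior.

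\begin{lemma}\label{lem:own}
If $|I|\ge10^4\lambda$, then throughout the cleanup of a late stage every component owns at most $M=320000$ active bricks.
\end{lemma}

\begin{proof}
For $i<m-1$, \emph{link} an active brick of strip $i$ to one of strip $i+1$ if they have a common position in $I$. By~\eqref{eq:offset}, linked bricks have at least $\lambda/4$ common positions. Since $\Delta\le\lambda/16$, property (S3) gives at least $\lambda/8$ cell sides shared by the two bricks. If a component owns exactly one of them, then the midpoints of these sides are among its neighbors. As $d\le25\lambda$, at most $200$ links leave the set of bricks owned by any component.

Initially each component owns at most one brick. By induction, a newly merged component owns a set $U$ of at most $4M<m$ bricks. For $x\in I$, the $m$ bricks containing position $x$ form a path of links. If this path meets $U$, it contains a link leaving $U$. Bricks have lengths between $2\lambda$ and $4\lambda$. Taking one position of $I$ from every fourth brick of $U$ in a fixed strip therefore gives disjoint paths. It follows that $U$ has at most $800$ bricks in each strip.

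Next, the active bricks in strips $2i$ and $2i+1$ are connected by links, because black and white bricks never start at the same position. There are more than $1600$ of them, so if $U$ meets this pair of strips, one of its links leaves $U$. Hence $U$ meets at most $400$ strips, and $|U|\le400\cdot800=M$.
\end{proof}

\begin{lemma}\label{lem:late}
There is an absolute constant $C_0$ with the following property. If $|I|\ge(10^4+2C_0)\lambda$, then a late stage can be performed in accordance with Definition~\ref{def:approx} so that all new scheduled bricks meeting $I'$ are intact. Here $I'$ is $I$ with $C_0\lambda$ positions removed from each end.
\end{lemma}

\begin{proof}
Suppose that an active brick $A$ is no longer intact after the cleanup. Then it is owned by a component $D$ containing a cleanup pivot, and by~\eqref{eq:weak} a weak vertex. By Lemma~\ref{lem:schedule}, a weak vertex lies in some cell outside the active bricks.

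Follow a path in $D$ from a face of $A$ until it first reaches such a cell. The faces on this path lie in bricks owned by $D$, and consecutive ones lie in equal or touching bricks. By Lemma~\ref{lem:own}, a chain of at most $M$ touching bricks joins $A$ to a cell whose position is outside $I$. By (S3), each step changes the position by $O(R+\lambda)=O(\lambda)$. Thus $A$ is within $O(\lambda)$ positions of an end of $I$.

Choose $C_0$ so that all bricks contained in or touching a new brick that meets $I'$ are active and still intact. Eliminate the scheduled joints inside these new bricks one at a time. Their fill neighbors lie only on intact bricks. By Lemma~\ref{lem:schedule}, each joint has degree $d$ and all degrees stay at least $d/(1+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Perform the early stages using Lemma~\ref{lem:early}. Then use Lemma~\ref{lem:late} for all late stages with $\lambda\le|I_0|/(16C_0+2\cdot10^4)$. The stages up to a given $\lambda$ remove at most $8C_0\lambda\le|I_0|/2$ positions, so the hypothesis of the lemma always holds. The last stage has a pivot of degree $\Omega(|I_0|)=\Omega(n)$. Its fill neighbors form a clique in the filled graph, which gives $\Omega(n^2)$ fill. Half of them have degree $\Omega(n)$ when eliminated, which gives $\Omega(n^3)$ operations.
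\end{proof}

\section{Bounding the Fill of Local Rules}\label{sec:local}

In this section we prove Theorem~\ref{thm:local}. We return to the usual coordinates, and write $B(v,r)$ for the $\ell_\infty$ ball of radius $r$ around $v$. Constants $c$, $C$, and $C_i$ depend only on $h$ and $\gamma$.

Fix $n$ and a rule without advice, and run it on the infinite grid $\mathbb Z^2$. The law of this process is invariant under translations and quarter turns. An \emph{$r$-block} is a square $rx+[0,r)^2$ with $x\in\mathbb Z^2$, and two blocks are adjacent if their closures meet.

\begin{lemma}\label{lem:peierls}
There is an absolute constant $\delta>0$ such that the following holds. Suppose that each $r$-block is marked with probability at most $\delta$, by an event determined by the $\omega_v$ within distance $3r$ of its corner $rx$. The probability that a given block lies in a connected set of $q$ blocks, at least half of them marked, is at most $2^{-q}$.
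\end{lemma}

\subsection{The Range of Dependence}

Let $g=2h+1$. Let $\dist_j(u,v)$ be the distance between the nodes containing $u$ and $v$ in the component graph after round $j$. Define
\[
W_0(v)=\{v\},\qquad W_{j+1}(v)=\bigcup_{u:\,\dist_j(u,v)\le g}W_j(u),\qquad X_j(v)=\max_{u\in W_j(v)}\|u-v\|_\infty.
\]
The sets $W_j(v)$ increase with $j$, and $W_j(v)$ contains the node of $v$ after round $j$. For a box $Q$, let $I_j(Q)=\{v:W_j(v)\not\subseteq Q\}$. Then $I_0(Q)$ is the complement of $Q$, and $I_{j+1}(Q)$ consists of the vertices within $\dist_j$-distance $g$ of $I_j(Q)$.

\begin{lemma}\label{lem:influence}
Every vertex of $I_j(Q)$ is joined to the complement of $Q$ by a grid path in $I_j(Q)$. The labels $\omega_v$ with $v\in Q$ determine the set $Q\setminus I_j(Q)$, as well as the status, node, and label of each of its vertices after round $j$. These are the same on any finite grid that contains $Q$ in its interior.
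\end{lemma}

\begin{proof}
The first claim follows by induction, lifting shortest paths in the component graph to grid paths.

For the rest, consider two runs whose initial labels agree on $Q$, and assume the claim for $j$. Let $v\notin I_{j+1}(Q)$ in one run. All nodes within distance $g$ of $v$ avoid $I_j(Q)$, so the labeled ball of radius $g$ is the same in both runs. In particular, $v\notin I_{j+1}(Q)$ in the other run. All nodes within distance $h+1$ of $v$ then act identically in the two runs. The new node of $v$ is formed from nodes within distance $h$, so it is also the same.
\end{proof}

Let $r_j$ be the least $r\in\{1,2,4,\dots\}$ such that
\[
\Pr\left[X_j(v)>r\text{ for some }v\in B(0,r)\right]\le\delta.
\]
It exists because $X_j$ is bounded in terms of $h$ and $j$. We have $1=r_0\le r_1\le\cdots$.

\begin{lemma}\label{lem:tail}
For $t\ge r_j$ and $K\ge1$,
\[
\Pr\left[X_j(v)>t\text{ for some }v\in B(0,Kt)\right]\le64(Kt/r_j)^2\,2^{-t/r_j}.
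\]
Furthermore, $r_{j+1}\le C_1r_j$.
\end{lemma}

\begin{proof}
Let $r=r_j$, and mark an $r$-block if it contains a vertex with $X_j>r$. By Lemma~\ref{lem:influence}, these marks satisfy the hypothesis of Lemma~\ref{lem:peierls}.

Let $q=\lfloor t/r\rfloor$ and suppose that $X_j(v)>t$. There is a path in $I_j(B(v,qr))$ from $v$ to the outside of $B(v,qr)$. Each vertex of this path within distance $(q-1)r$ of $v$ has $X_j>r$. The block of $v$ therefore lies in a connected set of at least $q-1$ marked blocks. For a given block this has probability at most $4\cdot2^{-t/r}$, and at most $16(Kt/r)^2$ blocks meet $B(0,Kt)$.

For the second claim let $s=C_1r_j$, where $C_1$ is a large power of two. With probability at least $1-\delta$, we have $X_j\le s/(4g+4)$ throughout $B(0,2s)$. A path of $g$ steps in the component graph crosses $g+1$ nodes, so in that case $X_{j+1}\le s$ throughout $B(0,s)$.
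\end{proof}

\subsection{Finding Obstacles}

Let $C_2\ge2$ be a large absolute constant and let $L\ge2$ be an integer. Call round $j$ \emph{productive} if $r_j\ge C_2r_{j'}$ for some $j'$ with $j-L\le j'<j$. For such a round define
\[
s=r_j/2,\qquad w=\frac{s}{40(g+1)L}.
\]
In this subsection we assume that $w\ge2$, and components are taken after round $j$.

\begin{lemma}\label{lem:obstacle}
For every line $\ell$ and every $z\in\ell$, there is an event of probability at least $c/L$ that is determined by the initial labels in $B(z,Cs)$ and implies the following. Some component inside $B(z,Cs)$ has vertices on both sides of $\ell$ at Euclidean distance more than $w$ from $\ell$.
\end{lemma}

\begin{proof}
By the minimality of $r_j$, with probability more than $\delta$ some $v\in B(0,s)$ has $X_j(v)>s$. By Lemma~\ref{lem:tail}, if $C_2$ and $K$ are large constants, then with probability at least $1-\delta/2$ we have both $X_{j'}\le s/2$ and $X_j\le Ks$ throughout $B(0,2s)$.

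When all of this occurs, some component meeting $B(0,2s)$ has diameter at least $10w$. Otherwise the same bound would hold in all earlier rounds. Unrolling the definition of $W_j(v)$ down to round $j'$ would then move a distance of at most $L(g+1)(10w+1)\le s/2$, giving $X_j(v)\le s$.

For a unit vector $\nu$, let $O_\nu$ be the event that $X_j\le Ks$ on $B(0,2s)$ and some component meeting $B(0,2s)$ has extent at least $5w$ in direction $\nu$. This event is determined by the labels in $B(0,(K+2)s)$, and the component lies in that ball. A set of diameter $10w$ has extent at least $5w$ in one of any two perpendicular directions. Invariance under quarter turns gives $\Pr[O_\nu]\ge\delta/4$.

Take $\nu$ normal to $\ell$, and let $y_i$ be a lattice point nearest to $z+iw\nu$. On $O_\nu$ there is an $i$ with $|i|\le CL$ such that the component, shifted by $y_i$, extends more than $w$ to both sides of $\ell$. Some fixed $i$ works with probability at least $c/L$. Translating that event by $y_i$ proves the lemma.
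\end{proof}

Let $S$ be the least power of two that is at least $C_3L^2s$, where $C_3$ is a large constant. Note that $S/w=\Theta(L^3)$. For a square $Q$, let $3Q$ be the concentric square with three times the side length.

\begin{lemma}\label{lem:flat}
The $S$-blocks can be marked in accordance with the hypothesis of Lemma~\ref{lem:peierls} so that the following holds. Take a king path of vertices remaining after round $j$ that starts in an unmarked block and ends on first reaching Euclidean distance at least $S/2$ from its start. No line is within distance $w/2$ of all its vertices.
\end{lemma}

\begin{proof}
For a block $Q$, consider the $O((S/w)^4)$ segments of length at least $S/4$ with endpoints in $3Q\cap(w/8)\mathbb Z^2$. In the middle third of each segment choose $cS/s$ points $z$ whose balls $B(z,Cs)$ are disjoint. Mark $Q$ if, for some segment, none of the corresponding events from Lemma~\ref{lem:obstacle} occurs. The events for one segment are independent, so $Q$ is marked with probability at most
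\[
O\left((C_3L^3)^4\right)\exp(-cC_3L)\le\delta.
\]
The mark depends only on labels within distance $2S$ of $Q$.

Suppose that a path as in the statement starts in $Q$ and is within $w/2$ of a line. Project its endpoints onto the line and round them to $(w/8)\mathbb Z^2$. This gives one of our segments. The path stays within $w$ of the line through this segment, and it passes the entire middle half of the segment. If $Q$ is unmarked, a grid path of eliminated vertices crosses this part of the corridor from side to side. The two paths then intersect. Since a grid edge and a king step can meet only if they share a vertex, this is a contradiction.
\end{proof}

\subsection{Measuring the Separator}\label{sec:length}

For a set $\Gamma\subset\mathbb R^2$ and a dyadic square $Q$ of side $|Q|$, let $\beta_\Gamma(Q)$ be the width of the thinnest infinite strip containing $\Gamma\cap3Q$, divided by $|Q|$.

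\begin{theorem}[Jones~\cite{Jon90}]\label{thm:jones}
There is an absolute constant $C$ such that every compact connected set $\Gamma\subset\mathbb R^2$ satisfies $\sum_Q\beta_\Gamma(Q)^2|Q|\le C\cdot\operatorname{length}(\Gamma)$, where the sum is over all dyadic squares.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
First suppose that there is no advice. Couple the runs on $G$ and $\mathbb Z^2$ by using the same initial labels, and let $Z$ be the central subgrid of side $\lfloor k/2\rfloor$. Let $T=\lfloor\rho\log n\rfloor$. Let $J$ be the first round with $r_J\ge k^{\gamma/2}$, or $J=T$ if this does not happen by round $T$.

By Lemma~\ref{lem:tail}, we have $r_J\le C_1k^{\gamma/2}$. With probability $1-\exp(-ck^{\gamma/2})$ we then have
\begin{equation}\label{eq:small}
X_J(v)\le k^\gamma\qquad\text{for all }v\in Z.
\end{equation}
Assume this. By Lemma~\ref{lem:influence}, the two runs agree on $Z$ through round $J$.

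If $r_J<k^{\gamma/2}$, then $J=T$. By~\eqref{eq:small}, any $\lfloor k^\gamma\rfloor+2$ consecutive vertices in a row of $Z$ include a remaining one. Hence $\Omega(k^{2-\gamma})$ vertices remain, which is more than $n^{1-\gamma}$. From now on we assume that $r_J\ge k^{\gamma/2}$.

\emph{Choosing scales.} Divide the first $J$ rounds into groups of $L=\lceil C_4\rho\rceil$, with one possibly shorter group. If $C_4$ is large, the groups whose last round is not productive increase $r_j$ by a total factor of at most $C_2^{T/L+1}\le k^{\gamma/4}$. Any group increases it by a factor of at most $C_1^L$. At least $c\log k/L$ groups therefore end in productive rounds.

More precisely, this many groups increase $r_j$ by a factor of at least $C_2$ from start to end, by the same count. Keep every $\lceil C\log L\rceil$-th of these groups, discard the earliest one kept, and list the rest from latest to earliest. Their parameters $(S_1,w_1),\dots,(S_t,w_t)$ satisfy
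\[
t\ge\frac{c\log k}{L\log L},\qquad S_{i+1}\le w_i/4,\qquad w_i\ge2,\qquad S_1\le CL^2k^{\gamma/2}.
\]
Mark the $S_i$-blocks as in Lemma~\ref{lem:flat}. By Lemma~\ref{lem:peierls} and a union bound, the following holds with probability $1-\exp(-ck^{\gamma/2})$. For each $i$, every connected set of at least $k/(4S_i)$ blocks that meets $Z$ has at least half of its blocks unmarked. Assume this as well.

\emph{Finding a long clique.} Take any completion of the ordering, and let $P$ be the king path in $Z$ from Lemma~\ref{lem:clique}. When the first vertex $v$ of $P$ is eliminated, all the others are adjacent to its component, and one of them is at distance at least $k/5$ from $v$. By~\eqref{eq:small} this happens after round $J$. Thus $P$ consists of remaining vertices at all the chosen scales.

Let $N_i$ be the number of $S_i$-blocks containing a vertex of $P$. These blocks are connected and $N_i\ge k/(4S_i)$, so at least half are unmarked. For $i\le t$, let $\Gamma_i$ be the union of their boundaries. It is connected, has length at most $4S_iN_i$, and passes within $S_i$ of each vertex of $P$. Let $\Gamma_{t+1}$ be the polygonal curve through $P$.

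Let $i'<i$, and let $Q$ be an unmarked $S_{i'}$-block containing a vertex of $P$. Since $\Gamma_i$ passes within $w_{i'}/4$ of each vertex of $P$, Lemma~\ref{lem:flat} shows that $\Gamma_i\cap3Q$ is not within $w_{i'}/4$ of any line. Hence $\beta_{\Gamma_i}(Q)\ge cL^{-3}$. Writing $A_i=\sum_{i'\le i}S_{i'}N_{i'}$, Theorem~\ref{thm:jones} gives
\[
\operatorname{length}(\Gamma_i)\ge cL^{-6}A_{i-1}\qquad\text{for }2\le i\le t+1.
\]
For $i\le t$ this implies $A_i\ge(1+cL^{-6})A_{i-1}$, and $A_1\ge k/4$. Taking $i=t+1$, we obtain
\[
|P|\ge cL^{-6}\left(1+cL^{-6}\right)^{t-1}k\ge k^{1+c/\rho^8}.
\]
The last step uses $\rho\le(\log n)^{1/9}$ to absorb the factor $cL^{-6}$. Since $P$ is a clique, the fill is at least $\binom{|P|}{2}$, which is at least $n^{1+c/\rho^8}$ after decreasing $c$.

The failure probability is at most $\exp(-cn^{\gamma/4})$, with the same $c$ for every $h$-local rule. A union bound over the advice strings of at most $n^{\gamma/5}$ bits completes the proof.
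\end{proof}

\appendix
\section{Counting Connected Sets of Marked Blocks}\label{sec:peierls}

\begin{proof}[Proof of Lemma~\ref{lem:peierls}]
Each block has eight neighbors, so a given block lies in at most $(8e)^q$ connected sets of $q$ blocks. Color the block $rx+[0,r)^2$ by $x$ modulo $7$. Marks of blocks with the same color depend on disjoint sets of labels and are independent. If half of a set of $q$ blocks is marked, then at least $q/98$ blocks of one color are marked. There are at most $2^q$ choices for this subset, so the probability is at most $(16e)^q\delta^{q/98}$. This is at most $2^{-q}$ for $\delta=100^{-98}$.
\end{proof}

\end{document}
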